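\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fw}{F_{\mathrm{weighted}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mass}{mass}

\title{Exact Values and Sharp Asymptotics below the Recovery Threshold\\
for Weighted Data Selection in Vector-Valued Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Question~4 of the COLT~2025 open problem of Hanneke, Moran, Shlimovich and
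Yehudayoff asks for the worst-case loss ratio $\Fw(d,m,n)$ of least squares
with $d$ features and $m$ outputs, trained on $n$ selected weighted examples.
Zhang proved that the ratio first equals $1$ at $n=(m+1)d$ and computed it one
point below this threshold. We find the leading term of the profile:
\[
 \Fw(d,m,n)-1=(1+o(1))\,\frac{(m+1)d-n}{mn}\qquad\text{as }n/d\to\infty,
\]
uniformly in $d$, $m$ and $n<(m+1)d$. We also compute $\Fw(d,m,(m+1)d-k)$
exactly when $k\le d/2$, when $d\ge3$ and $8k^2\le m$, and when $d=2$ and
$8k^3\le m$. Zhang's value is the case $k=1$. The main tools are a
sparsification inequality for weighted least squares and a trace bound on the
cost of deleting one example. The first also gives $\Fw(2,2,3)\le9/5$ and
$\Fw(2,2,4)\le7/5$, improving the bounds $11/6$ and $3/2$.
\end{abstract}

\section{Introduction}

When several linear outputs are trained on one curated sample, they share the
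selected examples and their weights. It is known how many examples make such a
selection lossless. This paper determines how much is lost with fewer.

Let $D=((x_i,y_i))_{i=1}^N$ be a dataset in $\R^d\times\R^m$, with loss
$L_D(W)=\frac1N\sum_i\nm{Wx_i-y_i}^2$ and optimum $L_D^\star$. A selection of
budget $n$ is a nonzero vector $c\in\R^N_{\ge0}$ with at most $n$ nonzero
entries. The learner returns $W_c$, the minimizer of
$\sum_ic_i\nm{Wx_i-y_i}^2$ of least Frobenius norm. Put
\[
 \Fw(d,m,n)=\sup_D\ \inf_c\ L_D(W_c)/L_D^\star ,
\]
where $0/0=1$ and a positive number divided by $0$ is $\infty$.
\citet[Question~4]{HMSYnote} asked for this function. \citet{Zhang} showed
that it equals $1$ exactly when $n\ge(m+1)d$, and that it equals $1+1/(dm^2)$
at $n=(m+1)d-1$. For $d,m\ge2$ that paper leaves open every budget with
$d<n<(m+1)d-1$.

We call $k=(m+1)d-n$ the \emph{deficit}. For $d\le n\le(m+1)d$, write $n=qd+p$
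with $0\le p<d$ and define the \emph{axial value}
\begin{equation}\label{eq:A}
 A(d,m,n)=\frac{(d-p)\,a(q)+p\,a(q+1)}{d},\qquad a(s)=\frac{m+1-s}{ms}.
\end{equation}
Since $a$ is convex, $A$ is the minimum of $\frac1d\sum_{j=1}^da(n_j)$ over
integers $1\le n_j\le m+1$ with sum $n$. Jensen's inequality and
$a(m+1-j)\ge j/m^2$ give
\begin{equation}\label{eq:Abounds}
 A\ge\frac{k}{mn},\qquad A\ge\frac{k}{dm^2},\qquad
 A=\frac{k}{dm^2}\quad\text{if }k\le d .
\end{equation}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Exact values} (Theorem~\ref{thm:exact}). We prove $\Fw=1+A$ on a
range of deficits that grows with $d$ and with $m$. For example,
$\Fw(d,m,(m+1)d-k)=1+k/(dm^2)$ for every $m$ and every $k\le d/2$. If $d\ge3$
and $m\ge8d^2$, this holds for every $k\le d$.
\item \textbf{The leading term} (Theorem~\ref{thm:asym}). The ratio of $\Fw-1$
to $k/(mn)$ tends to $1$ as $n/d\to\infty$. No other relation among $d$, $m$
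and $k$ is assumed.
\item \textbf{The cell $(2,2)$} (Corollary~\ref{cor:finite}). We lower the
upper bounds at both open budgets.
\item \textbf{A limit to exactness} (Proposition~\ref{prop:fail}). The identity
$\Fw=1+A$ can fail even at $n=2d$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{The profile in terms of the deficit $k=(m+1)d-n$.}
\smallskip
\begin{tabular}{lll}
\textbf{range}&$\Fw(d,m,n)-1$&\textbf{reference}\\\hline
$k\le0$&$0$&\citet{Zhang}\\
$k=1$, or $d=1$&$A(d,m,n)$&\citet{Zhang}\\
$1\le k\le d/2$&$k/(dm^2)$&Theorem~\ref{thm:exact}\\
$d\ge3$, $8k^2\le m$; or $d=2$, $8k^3\le m$&$A(d,m,n)$&Theorem~\ref{thm:exact}\\
$n/d\to\infty$, any $k\ge1$&$(1+o(1))\,k/(mn)$&Theorem~\ref{thm:asym}\\
$n=d$&$d$&\citet{Zhang}
\end{tabular}
\end{table}

\paragraph{Techniques.} We delete examples one at a time and reweight the
survivors. The first deletion rule moves to an almost stationary point of a
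potential, where the leave-one-out formulas lose their linear term. It works
down to any budget, but it charges for the trace of the inverse Gram matrix.
The second rule charges only for the ratio of the residual energy to the trace
of the Gram matrix. That ratio can be held fixed by linear constraints.
We can therefore remove points at no cost first, even if this damages the
conditioning, and still pay the sharp price for each later deletion.

\subsection{Related and concurrent work}

\emph{Prior work.} The problem comes from \citet{HMSYnote,HMSYlong}, and the
closest paper is \citet{Zhang}. From it we take residual circuits, the
regular-simplex instance, the reduction of the support by linear programming,
and the large signal that rules out rank-deficient selections. The consequences
stated in Lemma~\ref{lem:short} and the mean bound of Corollary~\ref{cor:mean}
are also due to Zhang; we include short proofs. \citet{BDM} construct coresets
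for multiple-response regression and give a lower bound of order $d/n$ when the
number of outputs is unbounded.

Deleting rows one at a time, and the resulting factor $n-d+1$, are familiar
from reverse iterative volume sampling \citep{DW}. The spectral barrier of
Appendix~\ref{app:window} is that of \citet{BSS}. Sparsifying by a walk inside a
subspace of linear constraints follows \citet{RR} and \citet{LWZ}. Here the walk
must also keep the constant $1$ in front of the regression error.

\emph{Recent preprints.} For $m=1$, \citet{ZhangScalar} determines several
cells, and \citet{LW} prove $\Fw(d,1,2d-k)=1+k/d$ for $k\le d/2$. Part~(i) of
Theorem~\ref{thm:exact} carries their induction on the dimension over to vector
outputs. Parts (ii) and (iii) need a different argument. \citet{Volkov} proves
$\Fw(2,2,3)<11/6$. Lemma~2 of that paper is a trace argument with a free matrix
for planar means, and our Lemma~\ref{lem:delete} is a general form of it.
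\citet{Borodow} studies leading constants for a different problem, unweighted
selection under bounded leverage.

\paragraph{Organization.} Sections~\ref{sec:setup}--\ref{sec:asym} state the
results and outline the arguments. Appendices~\ref{app:setup}--\ref{app:asym}
contain their complete proofs. Section~\ref{sec:further} treats small budgets.

\section{Whitened systems and circuits}\label{sec:setup}

Matrix norms and inner products are Frobenius. For a finite family
$(x_i,\rho_i)$ in $(\R^d\setminus\{0\})\times\R^m$, define the linear maps
\[
 G(c)=\sum_ic_ix_ix_i^\top,\qquad B(c)=\sum_ic_i\rho_ix_i^\top,\qquad
 \ell(c)=\sum_ic_i\nm{\rho_i}^2 .
\]
Write $|c|=|\supp c|$. A vector $c\ge0$ is \emph{spanning} if $G(c)\succ0$. In
that case $\sum_ic_i\nm{\rho_i-Hx_i}^2$ has the unique minimizer
$H(c)=B(c)G(c)^{-1}$, and we denote its minimum by $L(c)\le\ell(c)$. Set
\[
 \delta(n)=\inf\{\nm{H(c)}^2:\ c\text{ spanning},\ |c|\le n\}.
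\]
The family is a \emph{system} if $G(\ones)=I$ and $B(\ones)=0$. Its
\emph{energy} is $E=\ell(\ones)$. If $E=0$, then $\delta(d)=0$. Let
$\Gamma(d,m,n)$ be the supremum of $\delta(n)/E$ over systems with $E>0$.

\begin{lemma}[Reduction]\label{lem:reduce}
For $n\ge d$, $\Fw(d,m,n)=1+\Gamma(d,m,n)$.
\end{lemma}

A \emph{circuit} is a generator of an extreme ray of the cone
$\{c\ge0:B(c)=0\}$, so $\ones$ is a sum of circuits. The \emph{rank} $r$ of a
circuit $c$ is the dimension of the span of its features. The matrices
$\rho_ix_i^\top$ on its support span a space of dimension $|c|-1$, and hence
$|c|\le mr+1$. For nonzero $c\ge0$ define the \emph{ratio}
\[
 R(c)=\ell(c)/\tr G(c).
\]
A system is \emph{axial} if its features lie on $d$ lines. These lines are then
orthogonal: if $I=\sum_{j=1}^dw_ju_ju_j^\top$, the square matrix with columns
$\sqrt{w_j}u_j$ is orthogonal.

\begin{lemma}[Pinning]\label{lem:pin}
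In a system, let $c\ge0$ have feature span $U\ne0$. Let $H_0$ be the minimizer
of $\sum_ic_i\nm{\rho_i-Hx_i}^2$ that vanishes on $U^\perp$, and let $P$ be the
orthogonal projection onto $U^\perp$. The pairs $(Px_i,\rho_i-H_0x_i)$ with
$x_i\notin U$ form a system in $U^\perp$, the \emph{quotient}. Its function
$\delta'$ satisfies
\[
 \delta(|c|+n')\le\nm{H_0}^2+\delta'(n'),
\]
where $\delta'\equiv0$ if $U=\R^d$. If $c$ is a circuit, then $H_0=0$ and the
quotient has energy at most $E$.
\end{lemma}

\begin{lemma}[Short circuits]\label{lem:short}
A system that is not axial has a circuit $c$, of some rank $r$, with
$(m+1)r-|c|\ge\max\{1,r-1\}$. Every system has $\delta((m+1)d)=0$, and every
system that is not axial has $\delta((m+1)d-1)=0$.
\end{lemma}

\section{Two deletion rules}\label{sec:tools}

\paragraph{Deleting at a stationary point.}

\begin{proposition}[Least-squares sparsification]\label{prop:sparse}
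For any family $(x_i,\rho_i)$, any integers $N>n\ge d$ and any spanning $c$ with
$|c|\le N$,
\[
 \delta(n)\le\nm{H(c)}^2+\frac{N-n}{(N-d)(n-d+1)}\,L(c)\tr G(c)^{-1}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
Treat the right side as a potential. At an almost stationary point, deleting a
suitable example and replacing $N$ by $N-1$ raises it by an arbitrarily small
amount. See Appendix~\ref{app:tools}.
\end{proof}

Suppose the features in $\supp c$ lie on one line, $x_i=\xi_iu$ with
$\nm u=1$. The fitted value at $u$ is the mean of the points $z_i=\rho_i/\xi_i$
under probabilities proportional to $c_i\xi_i^2$, and their second moment is
$R(c)$. Selection on a line is thus governed by the following statement.

\begin{corollary}[Means]\label{cor:mean}
Consider a finitely supported distribution in $\R^m$ with mean $0$ and second
moment $R$. For $w\in\R^m$ and $1\le s\le m+1$, some convex combination $z$ of
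at most $s$ atoms satisfies $\nm{w+z}^2\le\nm w^2+a(s)R$. If there are at most
$N$ atoms and $N>s$, then $a(s)$ may be replaced by $\frac{N-s}{s(N-1)}$.
\end{corollary}

\begin{proposition}[Axial systems]\label{prop:axial}
Let $d\le n\le(m+1)d$. Every axial system has $\delta(n)\le A(d,m,n)E$, with
equality for some axial system with $E>0$. In particular $\Gamma\ge A$.
\end{proposition}

\paragraph{Deleting inside a subspace.} Given $c$ with support $S$ and
$f\in\R^S$, let $cf$ be the coordinatewise product and put
\[
 \dot G=G(cf),\qquad\dot B=B(cf),\qquad\dot\ell=\ell(cf).
\]
These are linear in $f$. If $\min_if_i=-1$, the \emph{step} $c\mapsto c+cf$
keeps the weights nonnegative and shrinks the support. For a linear map $T$ from
$\R^S$ to a Euclidean space, let $\mass(T)=\sum_{i\in S}\nm{Te_i}$. The mass of
a tuple of maps is at most the sum of their masses.

\begin{lemma}[Trace bound]\label{lem:delete}
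Let $K\subseteq\R^S$ be a subspace, $T:\R^S\to\mathcal E$ a linear map into a
Euclidean space, and $\mathcal A$ a self-adjoint operator on $\mathcal E$ with
$0\preceq\mathcal A\preceq\tau I$. If
\[
 \sigma:=\tau\dim K-\tr(\tau I-\mathcal A)>0,
\]
then some $f\in K$ has $\min_if_i=-1$ and
$\nm{Tf}\le\mass(\mathcal AT)/\sigma$. For $\mathcal A=I$ and $\tau=1$ the bound
is $\mass(T)/\dim K$.
\end{lemma}

\section{Exact values below the threshold}\label{sec:exact}

The trace bound thins a circuit at a price that does not depend on its
conditioning.

\begin{lemma}[Thinning a circuit]\label{lem:thin}
Let $c$ be a circuit of rank $r$, and let $j\ge0$ be an integer with
$j+\binom{r+1}2<m$. There is $c'\ge0$ with $G(c')=G(c)$ and $|c'|\le mr+1-j$
whose fit $H_0$, in the sense of Lemma~\ref{lem:pin}, satisfies
\[
 \nm{H_0}^2\le\frac{j\,R(c)}{\bigl(m-j-\binom{r+1}2\bigr)^2}.
\]
\end{lemma}

\begin{theorem}[Exact values]\label{thm:exact}
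Let $d,m,k\ge1$ and $n=(m+1)d-k$. Then
\[
 \Fw(d,m,n)=1+A(d,m,n)
\]
in each of the following cases:
\[
 \text{\rm(i)}\ k\le d/2;\qquad
 \text{\rm(ii)}\ d\ge3\text{ and }m\ge8k^2;\qquad
 \text{\rm(iii)}\ d=2\text{ and }m\ge8k^3 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Only systems that are not axial need an argument. For (i), pin a short circuit
and pass to the quotient, which does not increase $k/d$. For (ii), one deletion
is free, and we take the other $k-1$ from a single circuit of small ratio.
Concentrating them loses a factor $1+O(k/m)$, which the free deletion outweighs.
The circuits for which this fails lie in one plane, so they carry too little of
the trace to matter when $d\ge3$. When $d=2$ they can matter, but then they lie
on two almost orthogonal lines and we select from those. See
Appendix~\ref{app:exact}.
\end{proof}

\section{The leading term of the profile}\label{sec:asym}

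Two further bounds cover deficits much larger than $d$ and deficits comparable
to $d$.

\begin{proposition}[Large deficits]\label{prop:bulk}
If $d\le k\le md$ and $n=(m+1)d-k$, then
\[
 \Gamma(d,m,n)\le\exp\bigl(8\sqrt{d/k}\,\bigr)\,\frac{k}{m(n-d+1)} .
\]
\end{proposition}

\begin{proposition}[Deficits of order $d$]\label{prop:window}
For $0<\eps\le1/10$ and $C\ge1$ there are $d_0$ and $m_0$ such that, whenever
$d\ge d_0$, $m\ge m_0$ and $1\le k\le Cd$,
\[
 \Gamma\bigl(d,m,(m+1)d-k\bigr)\le(1+31\eps)\,\frac{k+6\eps d}{dm^2}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
Both proofs begin with steps that keep $B(c)=0$ and so cost nothing. For large
deficits we stop at $md+O(\sqrt{kd})$ points, while $\tr G^{-1}$ is still close
to $d$, and apply Proposition~\ref{prop:sparse}. For deficits of order $d$ we
must continue to $(m+1+6\eps)d$ points. The Gram matrix may then be far from the
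identity, but a barrier bounds it below in terms of $\eps$. The remaining
deletions use Lemma~\ref{lem:delete}, with $\mathcal A$ built from a truncation
of $G$. See Appendix~\ref{app:asym}.
\end{proof}

\begin{theorem}[Leading term]\label{thm:asym}
For every $\eps>0$ there is $T\ge1$ such that all $d,m,n\ge1$ with
$Td\le n<(m+1)d$ satisfy
\[
 \frac{(m+1)d-n}{mn}\ \le\ \Fw(d,m,n)-1\ \le\ (1+\eps)\,\frac{(m+1)d-n}{mn}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:reduce},
Proposition~\ref{prop:axial} and \eqref{eq:Abounds}. If the upper bound fails,
there is a sequence of triples with $n/d\to\infty$, hence $m\to\infty$, and
$\Gamma>(1+\eps)k/(mn)$. Proposition~\ref{prop:bulk} excludes a subsequence with
$k/d\to\infty$. So $k\le Cd$ for some $C\ge1$. Then $n/(md)\to1$, and
$q\ge m-C$ in \eqref{eq:A}, which gives $A\sim k/(dm^2)\sim k/(mn)$.

If $k\le d/2$ along a subsequence, or $d$ is bounded along a subsequence, then
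eventually $\Gamma=A$ there. This is Theorem~\ref{thm:exact}, or
Proposition~\ref{prop:axial} when $d=1$, and it is a contradiction. Hence
$d\to\infty$ and eventually $k>d/2$. Proposition~\ref{prop:window} with a
parameter $\eps'$ now gives $\Gamma\le(1+31\eps')(1+12\eps')k/(dm^2)$
eventually. For small $\eps'$ this is again a contradiction.
\end{proof}

\section{Further results at small budgets}\label{sec:further}

\begin{corollary}\label{cor:finite}
Let $N_0=md+\binom{d+1}2$. For $d\le n<(m+1)d$,
\[
 \Fw(d,m,n)\le1+\frac{d\,(N_0-n)}{(N_0-d)(n-d+1)} .
\]
In particular $\Fw(2,2,3)\le9/5$ and $\Fw(2,2,4)\le7/5$.
\end{corollary}

\begin{proof}
The polytope $\{c\ge0:G(c)=I,\ B(c)=0\}$ contains $\ones$ and is defined by
$N_0$ equations. A vertex minimizing $\ell$ has $|c|\le N_0$, $H(c)=0$ and
$L(c)\tr G(c)^{-1}\le dE$. Apply Proposition~\ref{prop:sparse}.
\end{proof}

\begin{proposition}\label{prop:fail}
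$\liminf_{m\to\infty}\Gamma(2,m,4)\ge8/15$, whereas $A(2,m,4)<1/2$.
\end{proposition}

\begin{proof}
Let $u_1,u_2,u_3\in\R^2$ be unit vectors at angles $2\pi/3$. Take three centered
regular simplices with unit vertices, in mutually orthogonal subspaces of $\R^m$
of dimension $q=\lfloor m/3\rfloor$. For each vertex $z$ of the $j$th simplex
include the pair $(2/(3q+3))^{1/2}(u_j,z)$. This is a system with $E=2$.

A spanning selection with $n_j$ points on line $j$ has $H=\sum_jz_jv_j^\top$,
summed over the lines used. Here $\sum_jv_ju_j^\top=I$, and $z_j$ is a convex
combination of $n_j$ vertices, so $\nm{z_j}^2\ge1/n_j-1/q$. If $\sum_jn_j\le4$,
orthogonality and the Gauss--Markov inequality give
\[
 \nm H^2\ge(1-o(1))\sum_j\frac{\nm{v_j}^2}{n_j}
 \ge(1-o(1))\tr\Bigl(\sum_jn_ju_ju_j^\top\Bigr)^{-1}.
\]
The last trace is smallest when $\sum_jn_j=4$. The matrix then has trace $4$ and
determinant $\frac34\sum_{i<j}n_in_j\le\frac{15}4$, so its inverse has trace at
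least $16/15$.
\end{proof}

\section{Discussion and open problems}

Axial systems are $d$ unrelated mean-estimation problems. Coupling them can hurt
the selector, as Proposition~\ref{prop:fail} shows. By Theorem~\ref{thm:asym} the
damage is of lower order once there are many selected points per feature
dimension, and by Theorem~\ref{thm:exact} there is none near the threshold.

\paragraph{Open problems.}
(1)~\emph{The range of exactness.} Is $\Fw=1+A$ whenever $n\ge md$ and $m\ge2$?
Is it so whenever $k$ is at most a small constant times $md$?
(2)~\emph{Bounded $n/d$.} Theorem~\ref{thm:asym} does not identify the constant
in this regime.
(3)~\emph{The cell $(2,2)$.} The values $13/8$ and $5/4$ conjectured by
\citet{Zhang} are not proved here. With Zhang's lower bounds, the intervals are
now $[13/8,9/5]$ and $[5/4,7/5]$.

\appendix

\section{Proofs for Section~\ref{sec:setup}}\label{app:setup}

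\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Take a dataset of feature rank $r$ and a full-data minimizer $W^\circ$. If
$r=0$, every predictor is optimal. Otherwise discard the points with zero
feature, whiten the other features inside their span, and set
$\rho_i=y_i-W^\circ x_i$. The normal equations show that this is a system in
dimension $r$, with $E\le NL_D^\star$. A spanning selection determines the
predictor on the feature span and has excess loss $\nm{H(c)}^2/N$. So the loss
ratio of the dataset is at most $1+\Gamma(r,m,n)$, and it is $1$ if $E=0$.
Appending the pairs $(e_j,0)$ for $r<j\le d$ preserves $E$ and does not decrease
$\delta(n)$. Hence $\Gamma(r,m,n)\le\Gamma(d,m,n)$.

Conversely, take a system with $E>0$. Its features span finitely many proper
subspaces $U$. Choose $W_0$ that vanishes on none of the spaces $U^\perp$, and
use the labels $y_i=tW_0x_i+\rho_i$. A predictor $W$ then has loss ratio
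$1+\nm{W-tW_0}^2/E$. A selection with proper feature span $U$ returns a matrix
that vanishes on $U^\perp$, so its loss ratio tends to infinity with $t$,
uniformly in the weights. A spanning selection returns $tW_0+H(c)$. For large
$t$ the dataset therefore has loss ratio $1+\delta(n)/E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
We have $\sum_iPx_ix_i^\top P=P$ and
$\sum_i(\rho_i-H_0x_i)x_i^\top P=-H_0P=0$, so the quotient is a system. Let $c'$
be spanning in the quotient, with fit $H'$ extended by zero on $U$. For $t\ge1$
the vector $tc+c'$ is spanning, and $H(tc+c')$ minimizes
\[
 t\sum_ic_i\nm{(H-H_0)x_i}^2+\sum_ic'_i\nm{\rho_i-Hx_i}^2 .
\]
The value at $H_0+H'$ does not depend on $t$, and the objective at $t=1$ is
coercive. So the minimizers stay bounded as $t\to\infty$. Each limit point
agrees with $H_0$ on $U$ and minimizes the second sum under that constraint. It
therefore equals $H_0+H'$, whose squared norm is $\nm{H_0}^2+\nm{H'}^2$. The
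last assertion follows from $B(c)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Any circuit of rank $r\ge2$ satisfies the inequality, and so does any rank-one
circuit with at most $m$ points. Suppose there is neither. Since $\ones$ is
strictly positive, the circuits span $\ker B$. Each circuit lies on one feature
line, so $\ker B$ splits as a direct sum over these lines. The rank of $B$ is
then the sum of its ranks on the lines. Every feature line carries a circuit
with $m+1$ points and so contributes $m$. As $B$ has rank at most $md$, there
are at most $d$ lines, and the system is axial.

Every circuit has $|c|\le(m+1)r$. Pinning one and inducting on $d$ gives
$\delta((m+1)d)=0$. Starting with a circuit that has $|c|<(m+1)r$ gives the last
assertion.
\end{proof}

\section{Proofs for Section~\ref{sec:tools}}\label{app:tools}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
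Fix $n$. Let $\lambda_n=0$ and $\lambda_N=\frac{N-n}{(N-d)(n-d+1)}$ for $N>n$.
These numbers lie in $[0,1]$, and with $M=N-d$ they satisfy
\begin{equation}\label{eq:lambda}
 \lambda_N-\lambda_{N-1}=(1-\lambda_{N-1})/M^2 .
\end{equation}
Put $V=L\tr G^{-1}$ and $\Phi_N=\nm H^2+\lambda_NV$. We prove
$\delta(n)\le\Phi_N(c)$ by induction on $N$, the case $N=n$ being trivial. We
may assume that $S=\supp c$ has exactly $N$ elements. If $L(c)=0$, any feature
basis inside $S$ has the fit $H(c)$ and we are done. Otherwise $L>0$ for all
positive weights on $S$.

\emph{The effect of one deletion.} At any such weights, let $r_j=\rho_j-Hx_j$ and
\[
 h_j=c_jx_j^\top G^{-1}x_j,\quad p_j=\frac{c_j\nm{r_j}^2}{L},\quad
 q_j=\frac{c_j\nm{G^{-1}x_j}^2}{\tr G^{-1}},\quad
 \psi_j=c_jr_jx_j^\top G^{-1}.
\]
Then $0\le h_j\le1$, $\sum_j(1-h_j)=M$, $\sum_jp_j=\sum_jq_j=1$ and
$\nm{\psi_j}^2=Vp_jq_j$. Differentiation gives
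\[
 g_j:=c_j\,\partial\Phi_N/\partial c_j=2\ip H{\psi_j}+\lambda_NV(p_j-q_j).
\]
If $h_j<1$, the vector $c^{-j}$ obtained by setting $c_j=0$ is spanning. Write
$\alpha=p_j/(1-h_j)$ and $\beta=q_j/(1-h_j)$. By the Sherman--Morrison formula,
the deletion replaces $H$ by $H-\psi_j/(1-h_j)$, multiplies $L$ by $1-\alpha$,
and multiplies $\tr G^{-1}$ by $1+\beta$. Expanding and using
\eqref{eq:lambda}, we obtain
\begin{equation}\label{eq:onestep}
 \Phi_{N-1}(c^{-j})-\Phi_N(c)=-\frac{g_j}{1-h_j}
 +\frac{(1-\lambda_{N-1})V}{M^2}\bigl(M^2\alpha\beta+\alpha-\beta-1\bigr).
\end{equation}
The last bracket increases with $\alpha$. If
\begin{equation}\label{eq:tangent}
 (M+1)\alpha+(M-1)\beta\le2,
\end{equation}
substituting the largest permitted $\alpha$ shows that the bracket is at most
$-\frac{M-1}{M+1}(M\beta-1)^2\le0$.

\emph{Choice of the point.} As in Ekeland's variational principle, for $\eta>0$
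minimize the coercive function $\Phi_N(\exp t)+\eta\nm{t-\log c}$ over
$t\in\R^S$. This gives positive weights $c^\eta$ with
$\Phi_N(c^\eta)\le\Phi_N(c)$ and $|g_j|\le\eta$ for all $j$. Since
$\lambda_N>0$, the values $V(c^\eta)$ are bounded. Choose a sequence
$\eta\to0$ along which all $h_j,p_j,q_j$ converge. For the limiting values let
$J=\{j:h_j<1\}$. Then
\[
 \sum_{j\in J}\bigl((M+1)p_j+(M-1)q_j\bigr)\le2M=2\sum_{j\in J}(1-h_j),
\]
so some $j\in J$ satisfies \eqref{eq:tangent} in the limit. For this $j$,
\eqref{eq:onestep} gives $\limsup\Phi_{N-1}((c^\eta)^{-j})\le\Phi_N(c)$. The
induction hypothesis finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
For the second assertion, apply Proposition~\ref{prop:sparse} with $d=1$ to the
pairs $(1,w+z_i)$, weighted by their probabilities. Here $H=w$ and $V=R$. The
infimum is attained, because it is taken over finitely many compact convex
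hulls. For the first assertion, minimize the second moment over the polytope of
mean-zero distributions on the same atoms. An optimal vertex has at most $m+1$
atoms. This settles $s=m+1$, and for $s\le m$ we take $N=m+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:axial}]
Let $u_1,\dots,u_d$ be the orthonormal axes and $E_j$ the energy of the points
on axis $j$. Each axis has Gram trace $1$, and $B(\ones)=0$ centers its points
$z_i$. The fit separates over the axes. By Corollary~\ref{cor:mean}, an
allocation $(n_j)$ achieves $\nm H^2\le\sum_ja(n_j)E_j$. The average over the
cyclic shifts of an optimal allocation is $AE$.

For equality, use the pairs $(m+1)^{-1/2}(e_j,z)$, where $j\le d$ and $z$ runs
over the unit vertices of a centered regular simplex in $\R^m$. Then $E=d$. A
convex combination of $s$ vertices with coefficients $\theta_i$ has squared norm
$((m+1)\sum_i\theta_i^2-1)/m\ge a(s)$. Every spanning selection of at most $n$
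points therefore has $\nm H^2\ge dA$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Since $\sigma>0$, we have $K\ne0$. If $T$ is not injective on $K$, rescale a
nonzero vector of $K\cap\ker T$. Otherwise define $b_i\in TK$ by requiring
$f_i=\ip{b_i}{Tf}$ for all $f\in K$. The operator $\Pi=\sum_i(Te_i)b_i^\top$
fixes $TK$ pointwise and annihilates its orthogonal complement. It is thus the
orthogonal projection onto $TK$. Choose $j$ maximizing $\nm{b_j}$. Then
\[
 \sigma\le\tau\tr\Pi-\tr\bigl((\tau I-\mathcal A)\Pi\bigr)
 =\tr(\mathcal A\Pi)=\sum_i\ip{\mathcal ATe_i}{b_i}
 \le\nm{b_j}\mass(\mathcal AT).
\]
Take $f\in K$ with $Tf=-b_j/\nm{b_j}^2$. It has $f_j=-1$, $|f_i|\le1$ for all
$i$, and $\nm{Tf}=1/\nm{b_j}$.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Work in the feature span of $c$, and scale $c$ so that $\tr G=1$ and
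$\ell=R:=R(c)$. Initially $H=0$. While the support has at least $mr+2-j$ points,
put $Tf=\dot BG^{-1}$ and
\[
 K=\{f:\ \dot G=0,\ \dot\ell=0,\ \ip H{Tf}=0\},\qquad
 \dim K\ge mr-j-\tbinom{r+1}2 .
\]
Let $\mathcal A$ be right multiplication by $G$ on $\R^{m\times r}$, and take
$\tau=1$. Since $\tr\mathcal A=m$, we have $\sigma\ge m-j-\binom{r+1}2$. By
Cauchy--Schwarz,
\[
 \mass(\mathcal AT)=\sum_ic_i\nm{\rho_i}\nm{x_i}\le\sqrt R .
\]
The step from Lemma~\ref{lem:delete} preserves $G$ and $\ell$, and it adds to
$H$ the orthogonal increment $Tf$. So it raises $\nm H^2$ by at most
$R/\sigma^2$. At most $j$ steps are needed.
\end{proof}

We now prove Theorem~\ref{thm:exact}. By Lemma~\ref{lem:reduce} and
Proposition~\ref{prop:axial}, it suffices to show $\delta(n)\le AE$ for systems
that are not axial.

\subsection{Case (i)}

Here $A=k/(dm^2)$, and we induct on $d$. Lemma~\ref{lem:short} gives a circuit
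of rank $r$ with $s:=(m+1)r-|c|\ge r/2$. Pin it. The quotient has dimension
$d-r$, energy at most $E$ and deficit $k-s$. If $s\ge k$, then $\delta(n)=0$.
Otherwise $0<k-s\le(d-r)/2$, and the induction hypothesis gives
\[
 \delta(n)\le\frac{k-s}{(d-r)m^2}\,E\le\frac{k}{dm^2}\,E,
\]
because $s/r\ge1/2\ge k/d$. \qed

\subsection{Lower bounds on the ratios of circuits}

In cases (ii) and (iii) we may now assume $k\ge2$, and in both $m\ge8k^2$. Call
a feature line \emph{critical} if the projections of the features onto its
orthogonal complement lie on $d-1$ lines. Call a circuit \emph{exceptional} if
it has $m+1$ points and lies on a critical line. Put $\eta=m^2\delta(n)/k$. We
claim that every circuit satisfies
\begin{equation}\label{eq:ratios}
 R(c)\ge
 \begin{cases}
 (1-k/m)\,\eta&\text{if $c$ is exceptional},\\
 (1+\frac1{2k})\,\eta&\text{otherwise}.
 \end{cases}
\end{equation}
In each case we thin $c$, pin the result, and recover the quotient at zero cost
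by Lemma~\ref{lem:short}.

\emph{Rank $r\ge2$.} Put $s=r-1$. If $s\ge k$, pinning $c$ itself gives
$\eta=0$. Otherwise use Lemma~\ref{lem:thin} with $j=k-s$. The number of points
used is at most $mr+1-j+(m+1)(d-r)=n$. Moreover
\[
 j+\tbinom{r+1}2=k+1+\tfrac{s(s+1)}2\le2ks\le\frac{ms}{4k}.
\]
It follows that
\begin{equation}\label{eq:gain}
 \eta\le\frac{1-s/k}{(1-s/(4k))^2}\,R(c)\le\Bigl(1-\frac{s}{2k}\Bigr)R(c)
 \le\frac{R(c)}{1+1/(2k)} .
\end{equation}

\emph{Rank one, not exceptional.} If the line is not critical, the quotient is
not axial, whatever $H_0$ is. It then needs only $(m+1)(d-1)-1$ points, so we may
keep $m+2-k$ of the at most $m+1$ points of $c$. If instead $|c|\le m$, we keep
at most $m+1-k$ points. In both cases Corollary~\ref{cor:mean} gives
$\delta(n)\le(k-1)R(c)/(m-k)^2$. Hence \eqref{eq:gain} holds with $s=1$.

\emph{Exceptional.} Keeping $m+1-k$ points gives
$\delta(n)\le\frac{k}{m(m+1-k)}R(c)$. This proves \eqref{eq:ratios}.

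Write $\ones=\sum_\nu c^\nu$ as a sum of circuits and put $w_\nu=\tr G(c^\nu)$.
Then
\begin{equation}\label{eq:decomp}
 \sum_\nu G(c^\nu)=I,\qquad\sum_\nu w_\nu=d,\qquad
 \sum_\nu w_\nu R(c^\nu)=E .
\end{equation}

\subsection{Case (ii)}

We first show that the critical lines span a space of dimension at most two.
Suppose $u_1,u_2,u_3$ are independent features on critical lines, and extend
them to a basis $u_1,\dots,u_d$ of features. Modulo $u_1$, the other basis
vectors already occupy $d-1$ lines. So every feature lies in
$\spn\{u_1,u_j\}$ for some $j$. The system is not axial, so some feature has at
least two nonzero coordinates in this basis. It must have exactly two, one of
them the first. By the same argument its second and third coordinates are
nonzero, a contradiction.

The Gram matrices of the exceptional circuits in \eqref{eq:decomp} therefore sum
to a matrix of rank at most two that is $\preceq I$. Their total trace is at
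most $2$. By \eqref{eq:ratios},
\[
 E\ge\eta\Bigl(d+\frac{d-2}{2k}-\frac{2k}{m}\Bigr)\ge\eta d ,
\]
since $d\ge3$ and $2k/m\le1/(4k)$. Thus $\delta(n)\le kE/(dm^2)\le AE$. \qed

\subsection{Case (iii)}

Take the vertex $c$ from the proof of Corollary~\ref{cor:finite}, and replace
the system by the pairs $\sqrt{c_i}(x_i,\rho_i)$ with $c_i>0$. This does not
increase $E$ or decrease $\delta(n)$, and it leaves at most $2m+3$ points.
Suppose that the new system has $\delta(n)>AE$, and scale it so that $E=2$. Then
$\eta>1$ by \eqref{eq:Abounds}.

Exceptional circuits have $m+1$ points each, so they occupy at most two lines.
In \eqref{eq:decomp}, add up the exceptional circuits on each line. Let
$w_1,w_2\le1$ be the resulting traces and $R_1,R_2$ the ratios, with $w_j=0$ and
$R_j=1$ for a missing line. Put
\[
 t=2-w_1-w_2,\qquad\alpha=\frac1{2k}\le\frac14,\qquad
 b=\frac km\le\frac{\alpha^2}2 .
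\]
By \eqref{eq:ratios} and \eqref{eq:decomp},
\[
 R_j-1\ge-b,\qquad w_1(R_1-1)+w_2(R_2-1)\le-\alpha t .
\]
Hence $t\le2b/\alpha\le\alpha$. In particular $w_j\ge3/4$, both lines are
present, and $R_j-1\le b/w_j\le2b$. Adding $\sum_j(1-w_j)(R_j-1)\le2bt$ to the
last displayed inequality gives
\begin{equation}\label{eq:R12}
 R_1+R_2\le2-(\alpha-2b)t\le2\bigl(1-\tfrac38t^2\bigr).
\end{equation}

Let $u_1,u_2$ be unit vectors on the two lines, at angle $\theta$. The matrix
$I-w_1u_1u_1^\top-w_2u_2u_2^\top$ is positive semidefinite with trace $t$.
Therefore $w_1w_2\sin^2\theta=\det(\sum_jw_ju_ju_j^\top)\ge1-t$, and
\begin{equation}\label{eq:angle}
 \frac1{\sin^2\theta}\le\frac{(1-t/2)^2}{1-t}\le1+\frac{t^2}3 .
\end{equation}
Select $n_j$ points on line $j$. The fit is $H=z_1v_1^\top+z_2v_2^\top$, where
$z_j$ is the selected mean on line $j$ and $(v_1,v_2)$ is the basis dual to
$(u_1,u_2)$. Note that $\nm{v_j}^2=1/\sin^2\theta$. Choose $z_1$ by
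Corollary~\ref{cor:mean} with $w=0$. As a function of $z_2$, the cost $\nm H^2$
is a constant plus $\nm{v_2}^2\nm{w+z_2}^2$ for some $w$. A second use of the
corollary gives
\[
 \nm H^2\le\bigl(a(n_1)R_1+a(n_2)R_2\bigr)/\sin^2\theta .
\]
Average over the two orders of an optimal allocation. With \eqref{eq:R12} and
\eqref{eq:angle} we obtain $\delta(n)\le A(R_1+R_2)/\sin^2\theta\le2A$, a
contradiction. \qed

\section{Proofs for Section~\ref{sec:asym}}\label{app:asym}

We use twice that a symmetric matrix $Y$ with $\nm Y\le1-\gamma$, where
$0<\gamma\le1$, satisfies
\begin{equation}\label{eq:inverse}
 \tfrac12I\preceq(I+Y)^{-1}\preceq I-Y+Y^2/\gamma .
\end{equation}

\subsection{Large deficits}

\begin{proof}[Proof of Proposition~\ref{prop:bulk}]
Let $h=\lceil4\sqrt{kd}\,\rceil\ge4d$ and start from $c=\ones$. Suppose the
current spanning vector has $md+2+t$ points with $t>h$. Define the linear maps
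\[
 Y=G^{-1/2}\dot GG^{-1/2},\qquad Z=(d/\tr G^{-1})^{1/2}\,G^{-1/2}Y
\]
of $f$. Then $\mass(Y)=d$, and $\mass(Z)\le d$ by Cauchy--Schwarz. The subspace
defined by $\dot B=0$, $\dot\ell=0$ and $\tr(G^{-1}Y)=0$ has dimension at least
$t$. Lemma~\ref{lem:delete} with $T=(Y,Z)$ and $\mathcal A=I$ gives a step in
this subspace with $\nm Y,\nm Z\le2d/t\le1/2$. The new weights are spanning, and
\eqref{eq:inverse} gives
\[
 \tr(G+\dot G)^{-1}\le\tr G^{-1}+2\tr(G^{-1}Y^2)\le(1+8d/t^2)\tr G^{-1}.
\]
Each value $t>h$ occurs at most once. We therefore reach a spanning $c$ with
\[
 |c|\le N:=md+h+2,\quad H(c)=0,\quad L(c)=E,\quad\tr G(c)^{-1}\le d\exp(8d/h).
\]
Since $N-d\ge md$ and $0<N-n\le k+h+1$, Proposition~\ref{prop:sparse} gives
\[
 \delta(n)\le\exp(8d/h)\,\frac{k+h+1}{m(n-d+1)}\,E .
\]
Finally, $8d/h\le2\sqrt{d/k}$ and $(h+1)/k\le6\sqrt{d/k}$.
\end{proof}

\subsection{Deficits of order $d$}\label{app:window}

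Scale the system so that $E=d$. Put $\beta=\eps^3/128$ and assume
$d\ge d_0:=1/\beta$. A \emph{state} is a pair $(c,\mu)$ with $c\ge0$, $\mu>0$ and
\[
 \tr G=\ell(c)=d,\qquad G\succ\mu I,\qquad\tr Q\le\beta d,
 \quad\text{where }Q=\mu(G-\mu I)^{-1}.
\]
The pair $(\ones,\beta/(1+\beta))$ is a state. At a state, define the linear maps
\[
 Y=\mu^{-1}Q^{1/2}\dot GQ^{1/2},\qquad
 Z=\bigl(d/\tr(Q+Q^2)\bigr)^{1/2}Q^{1/2}Y
\]
of $f$. The identity $QG/\mu=I+Q$ and Cauchy--Schwarz give
\begin{equation}\label{eq:masses}
 \mass(Y)\le(1+\beta)d,\qquad\mass(Z)\le(1+\beta)d,\qquad\mass(\dot G)=d .
\end{equation}
Call $f$ \emph{neutral} if it satisfies the four linear equations
\[
 \tr\dot G=\dot\ell=\tr(QY)=\tr(G\dot G)=0 .
\]
A neutral step raises $\tr G^2$ by exactly $\nm{\dot G}^2$.

\begin{lemma}[Moving the barrier]\label{lem:barrier}
Let $f$ be neutral with $\min_if_i=-1$ and $\nm Y\le1-\gamma$, where $\gamma>0$.
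If $s:=8\nm Z^2/(\gamma d)\le1/(1+\beta d)$, then $(c+cf,\ \mu/(1+s))$ is a
state.
\end{lemma}

\begin{proof}
We have $G+\dot G-\mu I=\mu Q^{-1/2}(I+Y)Q^{-1/2}\succ0$. With $\mu$ unchanged,
$Q$ becomes $Q'=Q^{1/2}(I+Y)^{-1}Q^{1/2}$. By \eqref{eq:inverse} and neutrality,
\[
 Q'\succeq Q/2,\qquad
 \tr Q'\le\tr Q+\tr(QY^2)/\gamma=\tr Q+\tfrac s8\tr(Q+Q^2).
\]
Dividing $\mu$ by $1+s$ lowers each eigenvalue $x$ of $Q'$ by
$\phi(x)=\frac{sx(1+x)}{1+s(1+x)}$, which increases with $x$. By Weyl's
monotonicity theorem, the total decrease is at least $\sum_q\phi(q/2)$, summed
over the eigenvalues $q$ of $Q$. Since $q\le\beta d$, we have
$\phi(q/2)\ge\frac s8(q+q^2)$. The final trace is thus at most $\tr Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
Start at the state $(\ones,\beta/(1+\beta))$.

\emph{Stage 1: deletions at no cost.} Suppose $|c|=md+h$ with
$h\ge(1+6\eps)d$. The neutral vectors with $\dot B=0$ form a space of dimension
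at least $h-4\ge(1+5\eps)d$. By \eqref{eq:masses}, the map
$T=(Y,\eps Z,\eps\dot G)$ has mass at most $(1+4\eps)d$.
Lemma~\ref{lem:delete} with $\mathcal A=I$ gives a step with
\[
 \nm{Tf}\le\frac{(1+4\eps)d}{h-4}\le\min\Bigl\{1-\frac\eps2,\ \frac{2d}h\Bigr\}.
\]
Lemma~\ref{lem:barrier} applies with $\gamma=\eps/2$, because
\[
 s\le\frac{64d}{\eps^3h^2}=\frac{d}{2\beta h^2}\le\frac1{2\beta d}
 \le\frac1{1+\beta d}.
\]
Also $\nm{\dot G}^2\le4d^2/(\eps h)^2$. Each $h$ occurs at most once, and
$\sum_{h>d}h^{-2}\le1/d$. So this stage ends at a state with
\[
 H=0,\qquad|c|<n+k+6\eps d,\qquad
 \mu\ge\mu_1:=\frac{\beta}{1+\beta}\exp\Bigl(-\frac1{2\beta}\Bigr),\qquad
 \tr G^2\le\frac{5d}{\eps^2}.
\]

\emph{Stage 2: the remaining deletions.} We take steps until $|c|\le n$. There
are at most $k+6\eps d\le(C+1)d$ of them. From now on, the constants in
$O(\cdot)$ and the lower bound on $m$ depend only on $\eps$ and $C$. We maintain
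\begin{equation}\label{eq:inv}
 \mu\ge\mu_1/2,\qquad\tr G^2\le6d/\eps^2,\qquad\nm H^2\le5(C+1)d/m^2 .
\end{equation}

Assume \eqref{eq:inv} and $|c|>n$. Put $\tau=6/\eps^3$, and let $G_\tau$ be $G$
with each eigenvalue $x$ replaced by $\min\{x,\tau\}$. Then
$\tr G_\tau\ge d-\tr G^2/\tau\ge(1-\eps)d$. Define the linear maps
\[
 \Delta_0=(\dot B-H\dot G)G^{-1},\qquad X=\sqrt m\,HG^{-1}\dot G,\qquad
 T=\Bigl(\Delta_0,\ \frac\eps\tau\,(Y,Z,\dot G,X)\Bigr).
\]
Let $\mathcal A$ act on the first component by right multiplication by $G_\tau$,
and on the other components as $\tau I$. Since $0\preceq G^{-1}G_\tau\preceq I$,
Cauchy--Schwarz gives
\begin{align*}
 \mass(\Delta_0G_\tau)&\le\sum_ic_i\nm{\rho_i-Hx_i}\nm{x_i}\le\sqrt{L(c)\,d}\le d,\\
 \mass(X)&\le\bigl(md\,\tr(HG^{-1}H^\top)\bigr)^{1/2}=O(d/\sqrt m)\le d
\end{align*}
for large $m$. With \eqref{eq:masses}, this gives
$\mass(\mathcal AT)\le(1+6\eps)d$.

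Let $K$ be the space of neutral $f$ with $\ip H{\Delta_0}=0$. Its dimension is at
least $n-4\ge md-Cd$. Hence, for large $m$,
\[
 \sigma=\tau\dim K-m(\tau d-\tr G_\tau)\ge(1-\eps)md-C\tau d\ge(1-2\eps)md .
\]
Lemma~\ref{lem:delete} gives a step in $K$ with
\[
 \nm{Tf}\le\frac{1+6\eps}{(1-2\eps)m}\le\frac{1+10\eps}m .
\]
In particular $\nm Y$, $\nm Z$, $\nm{\dot G}$ and $\nm X$ are all $O(1/m)$.
Lemma~\ref{lem:barrier} applies with $\gamma=1/2$ and $s=O(1/(dm^2))$, and
$\tr G^2$ rises by $O(1/m^2)$.

Let $H+\Delta$ be the new fit. From $(H+\Delta)(G+\dot G)=B+\dot B$ we get
$\Delta=\Delta_0-\Delta\dot GG^{-1}$. As $G\succeq(\mu_1/2)I$, it follows that
\[
 \nm\Delta\le(1+O(1/m))\nm{\Delta_0},\qquad
 \ip H\Delta=-m^{-1/2}\ip X\Delta=O(m^{-5/2}).
\]
For large $m$, the step therefore raises $\nm H^2$ by at most
\[
 \frac{(1+10\eps)^2+\eps}{m^2}\le\frac{1+31\eps}{m^2}\le\frac5{m^2}.
\]
Over at most $(C+1)d$ such steps, $\log\mu$ falls by $O(1/m^2)$, $\tr G^2$ rises
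by $O(d/m^2)$, and $\nm H^2$ stays at most $5(C+1)d/m^2$. By induction,
\eqref{eq:inv} holds throughout once $m\ge m_0(\eps,C)$. The final weights are
spanning, have at most $n$ points, and satisfy
$\nm H^2\le(1+31\eps)(k+6\eps d)/m^2$. Dividing by $E=d$ proves the proposition.
\end{proof}

\end{document}
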